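# Spontaneous forgetting in the extremely diluted Blume-Emery-Griffiths neural network at high pattern activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-time dynamics of the asymmetrically and extremely diluted Blume-Emery-Griffiths network is studied at positive temperature $T$ and large connectivity $C$, with the number of neurons sent to infinity first. It is shown that the usual three evolution equations must be supplemented by a fourth one, for a collective fluctuation overlap with all the patterns that are not being retrieved. A linearly stable attractor of the three equations describes the network for all times if an explicit multiplier $\Lambda_*$ is below one. If $\Lambda_*>1$ and an explicit amplitude does not vanish, the attractor is left after $\ln C/(2\ln\Lambda_*)+O(1)$ steps. For a network started in a stored pattern, the final state is determined in the limit of pattern activity $a\to1$, at every load $0<\alpha<1/\pi$. Its fluctuation overlap vanishes, whereas the three equations keep it finite. For $a\ge0.9$, $T=0.8$ and small load, the pattern itself is forgotten, whereas the three equations predict stable retrieval with overlap at least $0.4$.

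## I. Introduction

Much of what is known about the dynamics of attractor neural networks comes from extremely diluted asymmetric architectures, where the absence of feedback leads to closed equations for a few overlaps [1]. The attractors of these equations are taken to be the phases of the network, and their stability is used to decide what the network can remember.

The Blume-Emery-Griffiths (BEG) network was derived from the mutual information of three-state neurons [2,3]. Its extremely diluted version was studied in detail by Bollé, Dominguez, Erichsen, Korutcheva and Theumann [4]. From three equations, for the retrieval overlap $m$, the fluctuation overlap $l$ and the neural activity $q$, they obtained a retrieval phase, a self-sustained activity phase and, at large pattern activity, a fluctuation phase with $m=0$ and $l\ne0$. They also found long transients caused by saddle points. Layered and fully connected versions have been treated with one condensed pattern [5,6], and rigorous results are available on the storage of sparse patterns [7].

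The three equations are derived by sending the connectivity $C$ to infinity at fixed time, whereas a phase concerns infinite time. The purpose of this paper is to decide whether these limits can be exchanged. In other words, we ask whether the attractors of the three equations are attractors of the network.

The answer depends on a quantity that does not appear in those equations. Some neurons are active in more stored patterns than others, and receive noise of a slightly different variance. This produces a correlation of order $C^{-1/2}$ between the state of a neuron and the number of patterns it takes part in. The biquadratic couplings multiply this correlation by a factor $\Lambda$ at each step. We show that $\Lambda$ can exceed one at a state that is stable according to the three equations. Such a state is then only a plateau, whose length does not grow with the number of neurons. For activities close to one we determine the state that follows it, and the memory lost on the way can be complete.

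Several ingredients have antecedents. At low load, biased or diluted patterns are known to favor mixtures over pure retrieval states [8,9], and parallel recall in fully connected BEG networks has been studied recently [10]. The factor $\Lambda$ is the susceptibility that renormalizes the noise in the fully connected network [6]. The number of patterns in which a neuron is active is the "popularity" used by Kropff and Treves for correlated memories [11]. The recursion at finite $C$ is of the type used in [1,12]. To our knowledge, the self-generated collective overlap and its consequences have not been obtained before.

In Sec. II we define the model, and in Sec. III we derive the macrodynamics with errors bounded uniformly in time. The results are stated and proved in Sec. IV, and Sec. V contains the conclusions.

## II. The Model

We consider $N$ neurons $\sigma_i=0,\pm1$ and patterns $\xi^\mu$, $\mu=0,\dots,p$. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ with probability $b=1-a$, where $0<a<1$. Their normalized fluctuations are $\eta_i^\mu=((\xi_i^\mu)^2-a)/(ab)$.

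The dilution is that of [1]. The quenched variables $c_{ij}$, $i\neq j$, are independent, equal to $1$ with probability $C/N$ and to $0$ otherwise. We take $p=\lfloor\alpha C\rfloor$ with a fixed load $\alpha>0$. The local fields are

$$h_i=\frac1{a^2C}\sum_{j,\mu}c_{ij}\,\xi_i^\mu\xi_j^\mu\sigma_j,\qquad \theta_i=\frac1C\sum_{j,\mu}c_{ij}\,\eta_i^\mu\eta_j^\mu\sigma_j^2. \tag{1}$$

All neurons are updated in parallel, with probabilities proportional to $\exp[\beta(h_i\sigma+\theta_i\sigma^2)]$, where $\beta=a/T$ and $T>0$. The thermal averages of $\sigma$ and $\sigma^2$ are

$$F(h,\theta)=G(h,\theta)\tanh\beta h,\qquad G(h,\theta)=g\big(\beta\theta+\ln(2\cosh\beta h)\big),$$

with $g(v)=1/(1+e^{-v})$. Both functions have bounded derivatives of all orders.

Given the patterns, the initial states are independent, and the law of $\sigma_{i,0}$ depends only on $\xi_i^0$. The cue thus contains no information on the other patterns. The order parameters are

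$$m=\frac1{aN}\sum_i\sigma_i\xi_i^0,\quad l=\frac1N\sum_i\sigma_i^2\eta_i^0,\quad q=\frac1N\sum_i\sigma_i^2,\quad u=\frac1N\sum_i\sigma_i^2W_i. \tag{2}$$

The first three are those of [4]. In the new one,

$$W_i=\sqrt{\frac{ab}{p}}\sum_{\mu=1}^p\eta_i^\mu$$

is the number of other patterns in which neuron $i$ is active, standardized to mean zero and variance one.

For $N\to\infty$ at fixed $C$, the pattern entries $\xi=(\xi^0,\dots,\xi^p)$ and the state $\sigma_t$ of a typical neuron obey the following recursion. To generate $\sigma_{t+1}$ given $\xi$, one inserts a Poisson($C$) number of independent copies of $(\xi,\sigma_t)$ as inputs in Eq. (1). We write $x_t=(m_t,l_t,q_t)$ and $u_t$ for the expectations corresponding to Eq. (2). They depend on $C$, they satisfy $|m_t|,|l_t|,|u_t|\le1$, and $u_0=0$.

Our theorems concern these quantities. They carry over to finite networks as follows. Throughout, $K$ and $c$ denote positive constants independent of $N$, $C$ and $t$.

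**Lemma 1.** *Let $C\to\infty$ with $\ln C=o(\sqrt{\ln N})$. With probability tending to one, the order parameters (2) are within $N^{-1/8}$ of $(x_t,u_t)$ for all $t\le \ln N/(4\ln C)$.*

*Proof.* A row of $(c_{ij})$ can be replaced by a Poisson($C$) number of independent uniform labels, except with probability $(C^2+C)/N$. Two independent Poisson trees of depth $t$ have a total size $S$ with $ES^2\le KC^{2t}$. Their labels are all distinct except with probability $ES^2/N$. Hence the ancestries of two given neurons can be coupled to two independent trees, except with probability $KC^{2t+2}/N$.

The summands in Eq. (2) are bounded by $K\sqrt C$, so the mean square deviation at time $t$ is at most $KC^{2t+3}/N$. Chebyshev's inequality and a sum over $t$ bound the probability of failure by $KC^3N^{-1/4}$. ∎

The hypothesis includes the usual regime $C\ll\ln N$, and the time window is much longer than $\ln C$.

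## III. Macrodynamics

Let $Dy$ be the standard Gaussian measure, and put

$$\Delta^2=\frac{\alpha q}{a^2},\qquad \Sigma^2=\frac{\alpha q+u^2}{(ab)^2},\qquad\gamma=\frac{b-a}{\sqrt{ab}}.$$

For a function $\phi(h,\theta)$ we define averages over the active and the inactive sites,

$$\langle\phi\rangle_1=\int\! Dy\,Dz\;\phi\Big(\frac ma+\Delta y,\frac la+\Sigma z\Big),\qquad \langle\phi\rangle_0=\int\! Dy\,Dz\;\phi\Big(\Delta y,-\frac lb+\Sigma z\Big),$$

and $\langle\phi\rangle=a\langle\phi\rangle_1+b\langle\phi\rangle_0$. We then set

$$\Phi(x,u)=\big(\langle F\rangle_1,\ \langle G\rangle_1-\langle G\rangle_0,\ \langle G\rangle\big),\qquad \Lambda(x,u)=\frac{\langle\partial_\theta G\rangle}{ab}>0, \tag{3}$$

$$\kappa(x)=\frac{\alpha q}{2a^2}\Big\langle\sqrt{\frac ba}\;\partial_h^2G+\frac{\gamma}{b^2}\,\partial_\theta^2G\Big\rangle\Big|_{u=0}. \tag{4}$$

These are smooth functions of $m$, $l$, $\alpha q\ge0$ and $u^2$. The equations of [2,4] are

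$$\bar x_{t+1}=\Phi(\bar x_t,0),\qquad \bar x_0=x_0. \tag{5}$$

**Proposition 1.** *Uniformly in $t$ and in the cue,*

$$x_{t+1}=\Phi(x_t,u_t)+O(p^{-1/2}), \tag{6}$$

$$u_{t+1}=\Lambda(x_t,u_t)\,u_t+\kappa(x_t)\,p^{-1/2}+O\big(|u_t|\,p^{-1/2}+p^{-1}\big). \tag{7}$$

*Proof.* The law of $(\xi,\sigma_t)$ is invariant under permutations of $\xi^1,\dots,\xi^p$ and under a change of sign of any of them. This holds at $t=0$. It is preserved because applying the same transformation to a neuron and to all its inputs leaves $h$ and $\theta$ unchanged.

*Moments of one input.* Fix $\xi$, let $(\xi',\sigma')$ be an input, and drop the index $t$. With $\zeta^\mu=\sqrt{ab}\,\eta^\mu$ we have $(\zeta^\mu)^2=1+\gamma\zeta^\mu$ and $(\xi^\mu)^2=a+\sqrt{ab}\,\zeta^\mu$. The input contributes to $(h,\theta)$ the vector

$$v=\frac1C\Big(\frac{\xi^0\xi'^0+Y}{a^2}\,\sigma',\ \Big[\eta^0\eta'^0+\frac X{ab}\Big]\sigma'^2\Big),$$

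where $X=\sum_{\mu\ge1}\zeta^\mu\zeta'^\mu$ and $Y=\sum_{\mu\ge1}\xi^\mu\xi'^\mu$.

Condition also on $\xi'^0$, $W'$ and $\sigma'$. By the invariance, the support of $(\xi'^1,\dots,\xi'^p)$ is then uniform among the sets of its size, and the signs on it are independent and symmetric.

We use the elementary moments of a permutation sum [13]. If $(f_\mu)$ and $(f'_\mu)$ each sum to zero and $\pi$ is a uniform permutation, then $\sum f_\mu f'_{\pi(\mu)}$ has mean zero, and its second and third moments are

$$\frac{\sum f_\mu^2\,\sum f_\mu'^2}{p-1},\qquad\frac{p\,\sum f_\mu^3\,\sum f_\mu'^3}{(p-1)(p-2)}.$$

The difference $X-WW'$ is such a sum, with $f_\mu=\zeta^\mu-W/\sqrt p$ and $\sum f_\mu^2=p+\gamma\sqrt p\,W-W^2$. Given the supports, $Y$ is symmetric with variance $pa^2+a\sqrt{abp}\,(W+W')+abX$.

Let $O'$ denote a bound that may include a factor $(1+W^2)(1+W'^2)$. Since $|W|,|W'|\le K\sqrt p$, the conditional moments are

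$$EX=WW',\qquad EX^2=p+\gamma\sqrt p\,(W+W')+O'(1),\qquad EX^3=O'(p),$$

$$EY^2=pa^2+a\sqrt{abp}\,(W+W')+O'(1),\qquad EXY^2=O'(p).$$

All moments odd in $Y$ vanish.

*Cumulants of the fields.* Given $\xi$, the pair $(h,\theta)$ is compound Poisson, and its cumulants are $C$ times the moments of $v$. We average over the remaining variables, using $E\sigma'^2=q$ and $E\sigma'^2W'=u$. The means are exactly

$$Eh=\frac{\xi^0m}{a},\qquad E\theta=\eta^0l+\frac{uW}{ab}.$$

Up to errors $O((1+W^2)/p)$, the covariance of $h$ and $\theta$ vanishes, all third cumulants vanish, and

$$\operatorname{Var}h=\frac{\alpha}{a^2}\Big[q+\sqrt{\frac ba}\,\frac{qW+u}{\sqrt p}\Big],\qquad \operatorname{Var}\theta=\frac{\alpha}{(ab)^2}\Big[q+\gamma\,\frac{qW+u}{\sqrt p}\Big]. \tag{8}$$

Moreover $C\,E|v|^4=O(1/p)$. Indeed, given $\xi$ alone, $X$ and $Y$ are sums of $p$ independent, bounded, centered terms.

*Gaussian approximation.* Let $\phi$ be $F$ or $G$. Let $S_s$ be the compound Poisson process with $S_1=(h,\theta)$. Let $B_s$ be an independent Brownian motion with the same drift and covariance, and put $U_s=S_s+B_{1-s}$. With $v$ independent of $U_s$,

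$$\frac d{ds}E\phi(U_s)=C\,E\Big[\phi(U_s+v)-\phi(U_s)-v\cdot\nabla\phi(U_s)-\tfrac12\,v\cdot\nabla^2\phi(U_s)\,v\Big].$$

By Taylor's formula to fourth order, this is $O((1+W^2)/p)$. The fields may therefore be replaced by Gaussian ones.

A Gaussian average of $\phi$ is smooth in the covariance matrix, with derivative given by the average of $\frac12\nabla^2\phi$. Expanding with Eq. (8), we obtain

$$E[\phi(h,\theta)\mid\xi]=\psi(uW)+\frac{qW+u}{\sqrt p}\,\chi(uW)+O\Big(\frac{1+W^2}p\Big). \tag{9}$$

Here

$$\psi(w)=\int Dy\,Dz\;\phi\Big(\frac{\xi^0m}a+\Delta y,\ \eta^0l+\frac w{ab}+\frac{\Delta}{b}z\Big),$$

and $\chi(w)$ is the same integral of $\frac{\alpha}{2a^2}\big(\sqrt{b/a}\,\partial_h^2\phi+\gamma b^{-2}\partial_\theta^2\phi\big)$.

*Average over $W$.* The variable $W=p^{-1/2}\sum_{\mu\geq1}\zeta^\mu$ is independent of $\xi^0$. Replacing its summands one at a time by Gaussians changes $E\psi(uW)$ and $E\psi'(uW)$ by $O(p^{-1/2})$. The Gaussian term $uW/(ab)$ then merges with $\Delta z/b$ to give $\Sigma z$, which proves Eq. (6).

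For Eq. (7), take $\phi=G$ and multiply Eq. (9) by $W$. A Taylor expansion in each summand gives

$$E[W\psi(uW)]=u\,E\psi'(uW)+O(u^2p^{-1/2}).$$

Also $E[W(qW+u)\chi(uW)]=q\chi(0)+O(|u|)$. After averaging over $\xi^0$, these two terms give $\Lambda u$ and $\kappa\,p^{-1/2}$. ∎

The overlap $u$ thus acts as an additional, static noise in the field $\theta$. Iterating Eqs. (6) and (7) gives $|x_t-\bar x_t|+|u_t|\le K^tp^{-1/2}$, so Eq. (5) is always correct up to a time $c\ln C$.

Stability within Eq. (5) does not control $\Lambda$. At $u=0$,

$$\frac{\partial\bar l_{t+1}}{\partial\bar l_t}=\frac{\langle\partial_\theta G\rangle_1}{a}+\frac{\langle\partial_\theta G\rangle_0}{b},\qquad \Lambda=\frac{\langle\partial_\theta G\rangle_1}{b}+\frac{\langle\partial_\theta G\rangle_0}{a}.$$

The weights are interchanged, and the two expressions can be very different when $a$ is far from $1/2$.

## IV. Results

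We begin with the general criterion. It applies to retrieval, fluctuation and self-sustained activity states alike.

**Theorem 1.** *Suppose that $\bar x_t$ converges to a fixed point $x_*$ at which the Jacobian of $\Phi(\cdot,0)$ has spectral radius less than one. Put $\Lambda_*=\Lambda(x_*,0)$, and let $C$ be large.*

*(i) If $\Lambda_*<1$, then $|x_t-\bar x_t|+|u_t|\le KC^{-1/2}$ for all $t$.*

*(ii) Let $\Lambda_*>1$, put $P_t=\prod_{s<t}\Lambda(\bar x_s,0)$, and suppose that*

$$A=\sum_{t\ge0}\frac{\kappa(\bar x_t)}{P_{t+1}}\ne0.$$

*For every sufficiently small $\delta>0$, the first time at which $|u_t|\ge\delta$ is*

$$\tau=\frac{\ln C}{2\ln\Lambda_*}+O(1),$$

*and $|x_t-\bar x_t|\le K(\Lambda_*^{2t}/C+C^{-1/2})$ for $t\le\tau$.*

*Proof.* Choose a norm in which $\Phi(\cdot,0)$ contracts a ball around $x_*$ by a factor $r<1$, and let $d_t=\|x_t-\bar x_t\|$. Fix $t_0$ such that $\bar x_t$ lies in the ball of half the radius for $t\ge t_0$. Up to $t_0$, both $d_t$ and $u_t$ are $O(p^{-1/2})$. After that, as long as $x_t$ stays in the ball,

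$$d_{t+1}\le r\,d_t+K(u_t^2+p^{-1/2}). \tag{10}$$

In case (i), take the ball so small that $\Lambda\le r'<1$ on it for small $u$. Then $|u_{t+1}|\le r'|u_t|+Kp^{-1/2}$, and the claim follows by induction.

In case (ii), $\bar x_t$ converges geometrically, so $P_t/\Lambda_*^t$ has a positive limit. Put $e_t=\Lambda_*^t/\sqrt p$ and $w_t=\sqrt p\,u_t/P_t$. Equation (7) becomes

$$w_{t+1}-w_t=\frac{\kappa(\bar x_t)}{P_{t+1}}+O\Big(|w_t|\,(d_t+u_t^2+p^{-1/2})+\frac{d_t+p^{-1/2}}{P_{t+1}}\Big).$$

Consider the times with $e_t\le\delta_1$, and suppose that $|w_s|\le1+\sum_k|\kappa(\bar x_k)|/P_{k+1}$ for all $s<t$. Then $|u_s|\le Ke_s$ for $s<t$, and Eq. (10) gives $d_s\le K(e_s^2+p^{-1/2})$ for $s\le t$. Summing the increments, and using $t=O(\ln p)$,

$$w_t=\sum_{s<t}\frac{\kappa(\bar x_s)}{P_{s+1}}+O\big(e_t^2+p^{-1/2}\ln p\big).$$

The constants do not depend on $\delta_1$. For small $\delta_1$ the induction therefore closes, and $x_t$ stays in the ball.

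If $\delta_1$ is small enough, then $|w_t|\ge|A|/2$ at the last time with $e_t\le\delta_1$, so $|u_t|\ge c\delta_1$ there. Together with $|u_t|\le Ke_t$, this determines $\tau$ up to a bounded term for every $\delta\le c\delta_1$. ∎

The condition $A\ne0$ holds whenever $\kappa$ has a fixed sign along the orbit. We show next that the instability occurs at high activity, and we follow the network beyond the plateau. From now on the network is started in the pattern itself, $\sigma_{i,0}=\xi_i^0$, so that $x_0=(1,1,a)$.

For $\alpha<1/\pi$, let $l_\alpha$ be the positive root of $l=\frac12\operatorname{erf}(l/\sqrt\alpha)$. Define

$$M_v(m)=\frac12\int Dy\,\tanh\frac{m+y\sqrt v}{T},$$

and let $m_\alpha\ge0$ be the largest root of $m=M_{\alpha/2}(m)$.

**Theorem 2.** *Fix $T>0$ and $0<\varepsilon<1/\pi$. There is an $a_0<1$ such that the following holds for all $a_0<a<1$ and $0<\alpha\le1/\pi-\varepsilon$.*

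*(i) Equation (5) gives $\liminf_t\bar l_t\ge l_\alpha-\varepsilon$.*

*(ii) For large $C$ and all $t\ge K\ln C$,*

$$|l_t|\le\varepsilon,\qquad\Big|q_t-\frac12\Big|\le\varepsilon,\qquad\Big|u_t^2-\frac{1-\pi\alpha}{2\pi}\Big|\le\varepsilon,\qquad|m_t-m_\alpha|\le\varepsilon.$$

*(iii) If $T>1/2$, then moreover $|m_t|\le KC^{-1/2}$ at these times.*

*The constant $K$ and the required size of $C$ may depend on $a$, $\alpha$, $T$ and $\varepsilon$.*

The fluctuation overlap predicted by Eq. (5) is therefore lost as $a\to1$, at every positive temperature and every load below $1/\pi$.

*Proof.* Write $(m^+,l^+,q^+)=\Phi(x,u)$ and $n^+=\langle G\rangle_1$. Let $L$ be a random variable with distribution function $g$. Then

$$G(h,\theta)=P\big(ab\,\theta+bT\ln(2\cosh\beta h)+bTL>0\big).$$

Put $\omega^2=\alpha q+u^2$. Let $H$ and $\rho$ be the distribution function and the density of $\omega z+bTL$, with $z$ an independent standard Gaussian. For $k=0,1$ and a standard Gaussian $y$, put

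$$\Gamma_k=T\ln\Big(2\cosh\frac{km+y\sqrt{\alpha q}}T\Big),\qquad T\ln2\le\Gamma_k\le T\ln2+1+|y|.$$

In these terms,

$$\begin{aligned}
n^+&=EH\big(b(l+\Gamma_1)\big),\qquad \langle G\rangle_0=EH(b\Gamma_0-al),\\
m^+&=E\Big[H\big(b(l+\Gamma_1)\big)\tanh\frac{m+y\sqrt{\alpha q}}T\Big],\\
\Lambda&=a\,E\rho\big(b(l+\Gamma_1)\big)+b\,E\rho(b\Gamma_0-al).
\end{aligned}\tag{11}$$

Below, $o(1)$ refers to $b\to0$, uniformly in $\alpha$ and in the state. Once $a$ and $\alpha$ are fixed, we take $C$ so large that the errors $O(p^{-1/2})$ are below $b$ and can be absorbed in $o(1)$.

*Step 1: one-step estimates.* If $\omega$ is bounded below by a fixed positive number, then $\rho$ converges uniformly, with its derivatives, to the Gaussian density of variance $\omega^2$. Hence, for such $\omega$,

$$\begin{gathered}
n^+=\tfrac12+o(1),\qquad q^+=\tfrac12+o(1),\qquad m^+=M_{\alpha q}(m)+o(1),\\
l^+=\tfrac12\operatorname{erf}\frac l{\sqrt2\,\omega}+o(1),\qquad\Lambda=\frac1{\sqrt{2\pi}\,\omega}+o(1).
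\end{gathered}\tag{12}$$

In particular, $q\ge1/3$ implies $\alpha q^+=\alpha/2+o(1)$. Indeed, either $\alpha$ is small or Eq. (12) applies.

The following bounds hold for all $\omega\ge0$. If $l\ge0$, then $H(b(l+\Gamma_1))\ge\frac12$. Thus $n^+\ge\frac12$ and $q^+\ge a/2$, and for $l$ bounded below by a fixed positive number,

$$l^+\ge\tfrac12\operatorname{erf}\frac l{\sqrt2\,\omega}-o(1). \tag{13}$$

If $l,m\ge0$, pairing opposite values of the field $m+y\sqrt{\alpha q}$ in Eq. (11) gives

$$m^+\ge M_{\alpha q}(m). \tag{14}$$

Finally, $0\le\partial_hF\le\beta G$, and the Gaussian average of $G$ increases with the modulus of the mean of $h$. Integrating from $m=0$, we obtain for all parameters

$$|m^+|\le\frac{n^+}{T}\,|m|. \tag{15}$$

*Step 2: the multiplier and the source.* We have $(\omega z+bTL)/(\omega+b)=\lambda z+(1-\lambda)TL$ with $\lambda\in[0,1]$. The densities $\rho_\lambda$ of these variables are positive, even and log-concave. Their Fourier transforms are positive and decay exponentially, uniformly in $\lambda$. So $\rho_\lambda$ and its derivatives are bounded and jointly continuous, and $\rho_\lambda''(0)<0$.

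By compactness, $\rho_\lambda(v)\ge c$ and $-\rho_\lambda'(v)\ge cv$ for $0\le v\le3+T$. Also $\rho_\lambda'\le0$ on the whole positive axis. Restricting the averages to $|y|\le1$, we find for $l\ge0$

$$\Lambda\ge\frac c{\omega+b},\qquad -E\rho'\big(b(l+\Gamma_1)\big)\ge\frac{cb}{(\omega+b)^3},\qquad\sup|\rho'|\le\frac K{(\omega+b)^2}. \tag{16}$$

In this step $c$ and $K$ depend only on $T$.

We claim that $\kappa>0$ for $l\ge0$ and $q>0$, once $b$ is small. At $u=0$, put

$$J=\frac{\langle\partial_\theta^2G\rangle}{(ab)^2}=a\,E\rho'\big(b(l+\Gamma_1)\big)+b\,E\rho'(b\Gamma_0-al).$$

If $\omega+b$ is below a small constant, Eq. (16) gives $J\le-cb/(\omega+b)^3$. Otherwise the Gaussian limit gives

$$\frac Jb=\frac{-l-E\Gamma_1+l\,e^{-l^2/(2\omega^2)}}{\sqrt{2\pi}\,\omega^3}+o(1)\le-\frac{T\ln2}{\sqrt{2\pi}\,\omega^3}+o(1),$$

and the same bound follows. Next, $T\ln(2\cosh\beta h)$ is convex in $h$, with slope at most one in modulus. Therefore $\langle\partial_h^2G\rangle\ge-b^2\sup|\rho'|$. Since $\gamma\le-cb^{-1/2}$,

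$$\frac{2\kappa}{\alpha q}=\gamma J+\frac{\sqrt{b/a}}{a^2}\,\langle\partial_h^2G\rangle\ge\frac{c\,b^{1/2}}{(\omega+b)^3}-\frac{K\,b^{5/2}}{(\omega+b)^2}>0.$$

*Step 3: growth of $u$.* Put $\delta^2=\varepsilon/8$ and $\bar\omega^2=1/(2\pi)-\varepsilon/4$. Since $\sqrt{2\pi}\,\bar\omega<1$, we can fix $l_-\in(0,0.4)$ such that $\frac12\operatorname{erf}\big(l_-/(\sqrt2\,\bar\omega)\big)>l_-$. Let $t_1$ be the first time with $|u_t|>\delta$.

At the first step, Eq. (13) gives $l_1\ge\frac12\operatorname{erf}\sqrt{\pi/2}-o(1)>0.4$. By Step 1 and induction,

$$l_t\ge l_-,\qquad q_t\ge\tfrac13,\qquad\alpha q_t=\tfrac\alpha2+o(1)\qquad\text{for }1\le t\le t_1,$$

and $\omega_t\le\bar\omega$ for $1\le t<t_1$.

At the latter times, Eqs. (12) and (16) give $\Lambda\ge1+2c_1$, with $c_1>0$ depending only on $\varepsilon$ and $T$. By Step 2 and compactness, $\kappa(x_t)$ is bounded below by a positive number independent of $C$ for $0\le t<t_1$. Equation (7) now yields $u_1\ge c\,p^{-1/2}$ and $u_{t+1}\ge(1+c_1)u_t$ for $1\le t<t_1$. Hence $t_1\le K\ln C$ and $u_{t_1}>\delta$.

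For Eq. (5), the same induction with $u\equiv0$ never stops. It gives $\bar l_t\ge l_-$ and $\bar l_{t+1}\ge\frac12\operatorname{erf}(\bar l_t/\sqrt\alpha)-o(1)$ for all $t\ge1$. The function on the right is increasing and concave in $\bar l_t$, with positive fixed point $l_\alpha$. This proves (i).

*Step 4: the final state.* Suppose that $u_t\ge\delta$ and $\alpha q_t=\alpha/2+o(1)$. Then Eq. (12) gives $q_{t+1}=\frac12+o(1)$ and, up to errors $o(1)$,

$$u_{t+1}=\frac{u_t}{\sqrt{\pi\alpha+2\pi u_t^2}},\qquad l_{t+1}=\tfrac12\operatorname{erf}\frac{l_t}{\sqrt{\alpha+2u_t^2}},\qquad m_{t+1}=M_{\alpha/2}(m_t). \tag{17}$$

The first expression increases with $u_t$, and is at least $\delta/(\sqrt{2\pi}\,\bar\omega)>\delta$. So Eq. (17) holds for all $t\ge t_1$.

The first recursion reads $u_{t+1}^{-2}=2\pi+\pi\alpha\,u_t^{-2}+o(1)$. This is a contraction with ratio at most $1-\pi\varepsilon$. After a bounded number of steps, $u_t^2$ is therefore as close as we wish to $(1-\pi\alpha)/(2\pi)$, provided that $b$ is small.

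The second recursion is then as close as we wish to $l\mapsto\frac12\operatorname{erf}(\sqrt\pi\,l)$. This odd, increasing map strictly decreases $|l|$ for $l\ne0$. So $|l_t|\le\varepsilon$ after a bounded number of further steps, and at all later times.

The function $M_{\alpha/2}$ is odd and increasing. It is strictly concave for $m>0$, as one sees by pairing opposite arguments in the Gaussian average of $\tanh''$. Hence $m_\alpha$ is continuous in $\alpha$. Moreover, $M_{\alpha/2}(m)-m$ is positive on $(0,m_\alpha)$ and negative above $m_\alpha$, with margins that are uniform in $\alpha$ away from $0$ and $m_\alpha$. It follows that $|m_t|\le m_\alpha+\varepsilon/3$ after boundedly many steps. This suffices if $m_\alpha\le\varepsilon/3$.

If $m_\alpha>\varepsilon/3$, Eq. (14) gives $m_1\ge c$, with $c$ depending only on $T$. By Eqs. (14) and (17), $m_{t+1}\ge M_{\alpha/2}(m_t)-o(1)$ for $t\ge1$ as long as $m_t\ge0$. So $m_t$ never falls below $\min(c,\varepsilon/6)$, and it exceeds $m_\alpha-\varepsilon$ after boundedly many steps. This proves (ii).

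For $T>1/2$, Eqs. (12) and (15) give $|m_{t+1}|\le r|m_t|+Kp^{-1/2}$ for $t\ge t_1$, with $r<1$. Another $O(\ln C)$ steps prove (iii). ∎

We turn finally to the retrieval phase, and show that Eq. (5) can predict permanent recall of a pattern that the network forgets. Put $T_1=2e/(1+2e)\approx0.845$.

**Theorem 3.** *Suppose that either*

*(a) $1/2<T<T_1$ and $a$ is sufficiently close to one, depending on $T$; or*

*(b) $T=0.8$ and $0.9\le a<1$.*

*Then for all sufficiently small $\alpha>0$, depending on $a$ and $T$, Eq. (5) gives $\inf_t\bar m_t>0$, whereas*

$$|m_t|\le KC^{-1/2}\qquad\text{for large }C\text{ and all }t\ge K\ln C.$$

*In case (b), $\bar x_t$ converges to a linearly stable retrieval state with $m_*\ge0.4$, and Theorem 1(ii) applies to it.*

*Proof.* We first evaluate the functions (3) at $\alpha=u=0$. Writing $s^+=\langle G\rangle_0$ and $w=l+T\ln(2\cosh(m/T))$, we have

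$$n^+=g(w/T),\qquad s^+=g\Big(\ln2-\frac{al}{bT}\Big),\qquad m^+=n^+\tanh\frac mT,\qquad l^+=n^+-s^+. \tag{18}$$

This map is increasing in $m,l\ge0$. For fixed $a$, strict inequalities on compact sets persist for small $\alpha$.

(a) If $l\ge T$ and $m\ge0$, then $n^+\ge T_1$ and $s^+\le2e^{-a/b}$. So for $a$ close to one, $l^+>T$ and $m^+\ge T_1\tanh(m/T)$. For small $m_->0$, the set $\{m\ge m_-,\ l\ge T\}$ is thus mapped strictly into itself, and $\bar m_t\ge m_-$ for small $\alpha$. The statement on $m_t$ is Theorem 2(iii).

(b) We use the sets

$$B_+=\{m\ge0.4,\ l\ge0.865\},\qquad B_-=\{|m|\le0.53,\ l\le0.885\}.$$

By Eq. (18), $B_+$ is mapped into $\{m\ge0.401,\ l\ge0.869\}$. Starting from $(1,1)$, seven iterations of Eq. (18) with $s^+$ omitted give $m<0.52$ and $l<0.883$. By monotonicity, the true seventh iterate lies inside $B_-$.

On $B_-$ we have $|w|\le1.61$. At $\alpha=0$ and any $u$, Eq. (11) gives $n^+=P(uz+bTL\le bw)$. Adding an independent symmetric variable to a symmetric unimodal one can only lower its distribution function at a positive point. Therefore

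$$n^+\le g(1.61/T)<0.883,\qquad\text{and}\qquad n^+\le P(z\le0.805)<0.79\ \text{ if }|u|\ge2b. \tag{19}$$

The first bound gives $l^+<0.883$ and $|m^+|<0.52$. So $B_-$ is mapped strictly into itself for every $u$.

On $B_+\cap B_-$, at $u=0$, we have $0.869\le n^+\le0.883$ and $0.462\le\tanh(m/T)\le0.581$. It follows that

$$\frac{\partial m^+}{\partial m}\le0.90,\qquad\frac{\partial m^+}{\partial l}=\frac{\partial l^+}{\partial m}\le0.083,\qquad\frac{\partial l^+}{\partial l}\le0.15,$$

and all four derivatives are positive. The map (18) is thus a contraction there in the maximum norm. For small $\alpha$ the dependence on $q$ is $O(\alpha)$, so Eq. (5) is a contraction in a norm that gives $q$ a small weight. Hence $\bar x_t$ converges to a linearly stable fixed point in $B_+\cap B_-$.

On $B_+$ we have $0.86\le n^+\le0.93$ and $s^+<10^{-3}$. Since $\partial_\theta^2G=\beta^2G(1-G)(1-2G)$, this gives $\langle\partial_\theta^2G\rangle\le-0.04\beta^2$. Also $\partial_h^2G=\beta^2(1-G)(G-2F^2)\ge-\beta^2$, while $\gamma/b^2\le-266$ and $\sqrt{b/a}\le1/3$. So $\kappa>0$ along the orbit for small $\alpha>0$.

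To bound $\Lambda$, we use $\cosh v\le e^{v^2/2}$. It shows that the density of $TL$ is at least $(4T)^{-1}e^{-v^2/(4T^2)}$. Convolving with the Gaussian term in Eq. (11), we obtain on $B_-$, at $\alpha=0$,

$$\Lambda\ge\frac ab\,\frac{e^{-w^2/(2V)}}{\sqrt{8V}}\ge\frac{9\,e^{-1.61^2/(2V)}}{\sqrt{8V}},\qquad V=2T^2+\frac{u^2}{b^2}.$$

For $|u|\le2b$ we have $1.28\le V\le5.28$. The last expression is unimodal in $V$, and it exceeds $1.02$ at both ends of this interval. Hence $\Lambda>1.01$ on $B_-$ for $|u|\le2b$ and small $\alpha$. In particular $\Lambda_*>1$ and $A>0$, so Theorem 1(ii) applies.

For large $C$, $x_t$ lies in $B_-$ for all $t\ge7$. By Gaussian integration by parts, $u\Lambda(x,u)$ is the average of $z\,G(h,\theta+uz/(ab))$ over the fields at $u=0$ and an independent standard Gaussian $z$. It is therefore odd and increasing in $u$, and

$$|u_{t+1}|\ge1.01\min(|u_t|,2b)-Kp^{-1/2}.$$

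A bounded number of steps after the time $\tau$ of Theorem 1, $|u_t|$ exceeds $2b$, and it never returns below that value. From then on, Eqs. (15) and (19) give

$$|m_{t+1}|\le\frac{0.79}{0.8}\,|m_t|+Kp^{-1/2},$$

which completes the proof. ∎

As an illustration, at $a=0.9$, $T=0.8$ and $\alpha\to0$, a numerical solution of Eq. (18) gives $m_*\approx0.42$ and $\Lambda_*\approx1.26$. The retrieval plateau then lasts about $2.15\ln C$ steps, up to an additive constant that depends on $\alpha$.

The lower limit $T=1/2$ in case (a) is sharp. For $T<1/2$ and small $\alpha$, the root $m_\alpha$ is bounded away from zero, and Theorem 2(ii) shows that the pattern is retained. Reference [4] quotes $T=1/2$ as the end of the retrieval boundary at $a=1$. Equation (5) gives this value when $a\to1$ is taken before $\alpha\to0$, but in the opposite order it predicts retrieval at all $T<T_1$. Once $u$ is included, both orders give $1/2$.

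## V. Conclusions

The limits of long time and large connectivity do not commute in the extremely diluted BEG network. At positive temperature, a linearly stable solution of the usual three equations persists if $\Lambda_*<1$. It is a transient of length $\ln C/(2\ln\Lambda_*)+O(1)$ if $\Lambda_*>1$ and $A\ne0$. No perturbation of the cue is needed to end this transient, because the finite connectivity supplies one.

As the activity tends to one, at loads below $1/\pi$, the activity of a neuron ends up correlated with the number of patterns it takes part in, and no longer with the support of the cued pattern. At small load and $1/2<T<T_1$, the predicted retrieval of the signs is lost as well.

We have not located the line $\Lambda_*=1$ at intermediate activities, and we make no claim against the phase diagram for $a=0.8$ in [4]. That line can be computed from Eq. (3) along with the usual fixed points. For finite $N$ our results cover the time window of Lemma 1. It remains open whether the symmetry among the other patterns is broken at later times, and whether a learning rule that compensates for popularity, as in [11], removes the forgetting.
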